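\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\renewcommand{\ker}{\mathsf{k}}
\renewcommand{\d}{\mathsf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}^d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Wi}{\mathcal{A}}
\newcommand{\St}{\mathcal{T}_\pi}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jb}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

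\title{High-Order Finite-Particle Convergence Rates for\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Stein Variational Gradient Descent (SVGD) can converge faster than any power of the number of particles $N$. The best known bounds in the Kernelized Stein Discrepancy ($\KSD$) are of the Monte Carlo order $N^{-1/2}$. We study the unmodified deterministic algorithm on the $d$-dimensional torus, with a scalar kernel that does not depend on the target, a constant step size, and a random start that may be far from equilibrium. For every smooth target, the Mat\'ern kernel of Sobolev order $s>d/2+3$ gives $\KSD$ of order $N^{-(s-d/2-2)/(3d+4)}$, while no set of $N$ points does better than $N^{-(s-1)/d}$. For every analytic target, one fixed $\mathcal{C}^\infty$ kernel gives $\KSD$ at most $\exp(-c\log^2N)$, which is optimal up to the value of $c$, and Wasserstein-2 error $O(N^{-1/(3d+4)})$. These rates follow from a single estimate: the mean-field bound $\KSD^2=O(1/T)$ on time averages holds for $N$ particles, with no finite-particle error term, long after time $N$. The proof shadows the algorithm by a system whose low Fourier modes are occasionally rounded, and counts the possible roundings.
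\end{abstract}

\section{Introduction}

Let $\pi\propto\exp(-V)$ be a target density and $\ker$ a symmetric positive-definite kernel. Stein Variational Gradient Descent (SVGD), due to \citet{liu2016}, approximates $\pi$ by $N$ particles. With step size $\eta>0$, they move according to
\begin{align}\label{eq:DT}
x_i(n+1)=x_i(n)-\frac{\eta}{N}\sum_{l=1}^N\big[\ker(x_i(n),x_l(n))\nabla V(x_l(n))-\nabla_2\ker(x_i(n),x_l(n))\big],
\end{align}
where $\nabla_2$ acts on the second argument. The continuous-time version is
\begin{align}\label{eq:CT}
\dot x_i(t)=-\frac1N\sum_{l=1}^N\big[\ker(x_i(t),x_l(t))\nabla V(x_l(t))-\nabla_2\ker(x_i(t),x_l(t))\big].
\end{align}
We write $\mu^N_n$ and $\mu^N(t)$ for the corresponding empirical measures.

One pays for the $N^2$ interactions in \eqref{eq:DT} in the hope that coordinated particles represent $\pi$ much better than independent ones. Experiments support this hope \citep{xu2022}. The available theory stops at parity: \citet{banerjee2025} proved that the Kernelized Stein Discrepancy ($\KSD$) reaches order $N^{-1/2}$, the rate of i.i.d.\ samples. In contrast, the best $N$-point quadrature rules have an order of convergence that grows with the smoothness of the kernel \citep{brandolini2014}. We show that SVGD has this property too.

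\textbf{Challenges for high-order rates:} The mean-field flow $\mu_t$ dissipates relative entropy at rate $\KSD^2$ \citep{liu2017}, so that
\begin{equation}\label{eq:MF}
\int_0^T\KSD^2(\mu_t\|\pi)\,\d t\le\KL(\mu_0\|\pi)\qquad\text{for all }T.
\end{equation}
\citet{banerjee2025} found a particle counterpart. If $\mathsf H(t)$ is the relative entropy of the joint law of \eqref{eq:CT} with respect to $\pi^{\otimes N}$, and $\ker(x,y)=\Psi(x-y)$, their identity reads
\begin{equation}\label{eq:BBG}
\mathsf H'(t)=-N\,\E\big[\KSD^2(\mu^N(t)\|\pi)\big]+\E\int\big(\Psi(0)\Delta V-\Delta\Psi(0)\big)\,\d\mu^N(t).
\end{equation}
The last term adds $O(T/N)$ to the right side of \eqref{eq:MF}, and this produces the rate $N^{-1/2}$. The term cannot be estimated more sharply, because near the target it is close to a positive constant. Hence, if $\KSD^2$ is much smaller than $1/N$, the joint entropy grows linearly in time. The joint law then concentrates on an exponentially thin set and its entropy is no longer a useful bound. A purely deterministic argument is not available either. The particle system is not known to have a Lyapunov function, and some initial configurations never approach $\pi$, since coincident particles stay together.

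\textbf{Our contributions:} We work on the flat torus $\TT$. Our main result, Theorem~\ref{thm:main}, removes the term $T/N$. Outside an exponentially small set of initial configurations, the accumulated $\KSD^2$ of \eqref{eq:DT} stays bounded up to a time that can exceed any power of $N$. The step size does not depend on $N$, and the algorithm uses no noise, weights or preconditioning. Theorem~\ref{thm:rates} deduces the following rates, for the root mean square over iterations and hence for the best iterate:
\[
\KSD\lesssim N^{-\frac{s-d/2-2}{3d+4}}\ \ \text{(Mat\'ern kernel of order $s$)},\qquad
\KSD\lesssim e^{-c\log^2N}\ \ \text{(a fixed $\mathcal C^\infty$ kernel)}.
\]
Theorem~\ref{thm:CT} treats continuous time. Theorem~\ref{thm:W2} converts the bounds to metrics that do not involve the kernel. With the $\mathcal C^\infty$ kernel, a single output of $N$ points integrates $\mathcal C^\alpha$ functions with error $O(N^{-\alpha/(3d+4)})$ for all $\alpha$ simultaneously. Proposition~\ref{prop:lower} shows that, for large $s$ and for the $\mathcal C^\infty$ kernel, $\log(1/\KSD)$ is within a constant factor of the best value over all $N$-point sets.

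The proof rests on the following observation. SVGD applies one diffeomorphism of $\TT$ to all particles. If this map were chosen in advance, a change of variables would give \eqref{eq:MF} with no extra term. The extra term in \eqref{eq:BBG} arises because the map depends on the particles. We bound the amount of information in this dependence. A stability estimate, valid for arbitrary probability measures, shows that a very long trajectory splits into a small number of blocks. On each block the map is essentially determined by the low Fourier modes of the empirical measure at the start of the block. We round those modes to a grid by mixing in a smooth measure of tiny mass. Once the rounded values are fixed, the change of variables holds up to a constant factor per block, and a union bound over the values finishes the proof. The rounding occurs only in the analysis.

\textbf{Past works:} The mean-field theory was developed by \citet{liu2017}, \citet{lu2019} and \citet{korba2020}, among others. \citet{shi2023} obtained the first finite-particle rate, of order $(\log\log N)^{-1/2}$. \citet{banerjee2025} improved it to $N^{-1/2}$, and \citet{liu2026} obtained that rate in $N^2$ iterations under weaker assumptions. These results are stated on $\mathbb R^d$, and the derivation of \eqref{eq:BBG} applies equally on $\TT$. Long-time propagation of chaos is studied by \citet{bala2026}, and stability near the target by \citet{carrillo2025}. Finite-particle results for modified algorithms or special kernels appear in \citet{das2023}, \citet{he2026} and \citet{teolis2026a,teolis2026b}.

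Fixed points of SVGD integrate certain functions exactly \citep{liu2018}. Errors below the Monte Carlo order are known for other constructions, such as kernel thinning \citep{dwivedi2024}; see also \citet{chen2025} on stationary points of the maximum mean discrepancy. We know of no earlier bound of arbitrarily high order for the iterates of \eqref{eq:DT}.

On the analytic side, the closest work is that of \citet{chizat2026}. They study the mean-field flow on $\TT$ with Riesz kernels, compare $\KSD$ with a negative Sobolev norm, and prove sharp rates for smooth data near $\pi$. Like them, we split the dynamics into a dissipative linear part and a transport remainder. Our estimates must in addition hold for atomic measures far from $\pi$. Our Jacobian computation is a pathwise form of the argument of \citet{banerjee2025}. Two further ideas come from other fields: finitely many modes determine a dissipative flow \citep{foias1967}, and feedback can violate an entropy inequality only by the information it acquires \citep{sagawa2010}.

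\textbf{Notation:} The torus $\TT$ has characters $e^{\mathrm i\xi\cdot x}$, $\xi\in\mathbb Z^d$, and its Lebesgue measure is normalized to one. We put $\jb{\xi}=(1+|\xi|^2)^{1/2}$ and identify densities with measures. A configuration is $\uy=(y_1,\dots,y_N)\in(\TT)^N$, and $\mu(\uy)=N^{-1}\sum_i\delta_{y_i}$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ depend only on $d$, $\ker$ and $V$.

\section{Discrete-time Finite-Particle Rates in KSD Metric}\label{sec:DT}

We consider the translation-invariant kernels
\begin{equation}\label{eq:kernel}
\ker(x,y)=\sum_{\xi\in\mathbb Z^d}\frac{e^{\mathrm i\xi\cdot(x-y)}}{w(\jb\xi)^2},\qquad w(r)=r^s\exp(\beta\log^2r),\quad r\ge1 .
\end{equation}
For $\beta=0$ this is a multiple of the periodized Mat\'ern kernel of smoothness $s-d/2$. For $\beta>0$ it is $\mathcal C^\infty$.

\begin{assumption}\label{ass}
The kernel and the potential satisfy the following conditions.
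\begin{itemize}[noitemsep]
\item[(a)] The kernel is \eqref{eq:kernel}, with $s>d/2+3$ and $0\le\beta\le1/2$.
\item[(b)] $\sum_\xi\jb\xi^2w(\jb\xi)^2|\hat V(\xi)|<\infty$.
\end{itemize}
\end{assumption}

Condition (b) holds for every $V\in\mathcal C^\infty(\TT)$ if $\beta=0$, and for every analytic or Gevrey $V$ if $\beta>0$.

The reproducing kernel Hilbert space $\HH$ of vector fields has norm $\|\psi\|_\HH^2=\sum_\xi w(\jb\xi)^2|\hat\psi(\xi)|^2$. Let $\St\psi=\nabla\cdot\psi-\nabla V\cdot\psi$ be the Langevin--Stein operator. A finite signed measure $\sigma$ generates the velocity field
\[
S\sigma(x)\coloneqq\int\big[\nabla_2\ker(x,y)-\ker(x,y)\nabla V(y)\big]\sigma(\d y).
\]
The reproducing property and integration by parts give
\begin{equation}\label{eq:repr}
\langle S\sigma,\psi\rangle_\HH=\int\St\psi\,\d\sigma\quad(\psi\in\HH),\qquad S\pi=0 .
\end{equation}
The $\KSD$ of a probability measure $\mu$ \citep{chwialkowski2016,liulee2016} is $\KSD(\mu\|\pi)=\|S\mu\|_\HH$. It is bounded uniformly in $\mu$. In this notation, \eqref{eq:DT} says that $\mu^N_{n+1}=(\mu^N_n)^+$, where
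\[
\mu^+\coloneqq(\Id+\eta S\mu)_\#\mu
\]
is defined for every probability measure $\mu$. To a frequency $R\ge2$ we associate the time
\[
T_R\coloneqq\frac{w(R)^2}{R^{d+4}} .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are positive constants $\eta_0,R_0,C_0$, depending only on $d,\ker,V$, with the following property. Let $0<\eta\le\eta_0$, $K\ge1$, $R\ge R_0$ and $N\ge C_0KR^{3d+4}$. Then for every $n$ with $n\eta\le T_R$, the iterates \eqref{eq:DT} satisfy
\[
\pi^{\otimes N}\Big\{\ux(0):\ \eta\sum_{j=0}^{n-1}\KSD^2(\mu^N_j\|\pi)\ge K\Big\}\le e^{-KN/4}.
\]
\end{theorem}

Here $\pi^{\otimes N}$ only measures the size of the exceptional set. That set is small enough to be avoided by initial laws far from $\pi^{\otimes N}$.

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass} hold, let $\eta\le\eta_0$ and $K\ge1$, and let $\ux(0)$ have law $p_0^N$. Suppose that $R\coloneqq(N/(C_0K))^{1/(3d+4)}\ge R_0$, and put $n=\lfloor T_R/\eta\rfloor$. Then
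\begin{equation}\label{eq:rate}
\frac1n\sum_{j=0}^{n-1}\KSD^2(\mu_j^N\|\pi)\le\frac{2K}{T_R}
\end{equation}
with probability at least $1-4\big(\KL(p_0^N\|\pi^{\otimes N})+\log2\big)/(KN)$.

If $p_0^N\le e^{BN}\pi^{\otimes N}$ and $K=4B+4$, then \eqref{eq:rate} holds with probability at least $1-e^{-N}$, and
\[
\Big(\E\Big[\frac1n\sum_{j=0}^{n-1}\KSD^2(\mu_j^N\|\pi)\Big]\Big)^{1/2}\le
\begin{cases}C\,N^{-\frac{s-d/2-2}{3d+4}},&\beta=0,\\[2pt] C\exp(-c\log^2N),&\beta>0.\end{cases}
\]
Here $c$ is any number below $\beta/(3d+4)^2$, and $C$ also depends on $B$ and $c$.
\end{theorem}

Theorem~\ref{thm:rates} is proved in Appendix~\ref{app:rates}.

\begin{remark}[Initialization and output]
The first part applies when $\KL(p_0^N\|\pi^{\otimes N})=O(N)$, the condition used by \citet{banerjee2025}. The second part covers i.i.d.\ draws from any bounded density, for instance the uniform one. The bound \eqref{eq:rate} passes to the averaged measure $n^{-1}\sum_j\mu^N_j$ by convexity. It also holds for the iterate $\mu^N_*$ of smallest $\KSD$ among the first $n$. This iterate can be identified during the run, and it consists of exactly $N$ equally weighted points.
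\end{remark}

\begin{remark}[Order and cost]
The Mat\'ern rate is faster than $N^{-1/2}$ for $s>2d+4$ and faster than $N^{-1}$ for $s>7d/2+6$. Its exponent is unbounded in $s$. For $\beta>0$, reaching $\KSD\le\epsilon$ takes $O(\epsilon^{-2})$ iterations and $\exp(O(\sqrt{\log(1/\epsilon)}))$ particles, hence $\epsilon^{-2-o(1)}$ evaluations of $\nabla V$. The bound of \citet{liu2026} calls for $\epsilon^{-2}$ particles and $\epsilon^{-6}$ evaluations.
\end{remark}

\begin{remark}[Scope]
We do not track the dependence of the constants on $d$ and $V$. We make no claim about a prescribed last iterate or about times beyond $T_R$. The proof uses compactness of the state space, and it uses the weight inequality \eqref{eq:weight}, which fails for the Gaussian kernel.
\end{remark}

The proof of Theorem~\ref{thm:main} uses three lemmas, which are proved in Appendix~\ref{app}. Fix $R\ge2$ and set
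\[
\kappa\coloneqq T_R^{-1/2}=\frac{R^{d/2+2}}{w(R)},\qquad\text{so that}\qquad R\kappa\le1,\quad\log(1/\kappa)\lesssim R .
\]
Let $\|\psi\|_\Wi=\sum_\xi\jb\xi|\hat\psi(\xi)|$. This norm dominates $\|\psi\|_\infty$ and the Lipschitz constant of $\psi$, and $\|\psi\|_\Wi\lesssim\|\psi\|_\HH$. We always take $\eta_0\le1$ so small that $\eta_0\|S\mu\|_\Wi\le1/2$ for all probability measures $\mu$. Each map $\Id+\eta S\mu$ is then a diffeomorphism.

For a signed measure $\sigma$ of total mass zero, let $\W(\sigma)$ be the supremum of $\int g\,\d\sigma$ over $1$-Lipschitz functions $g$. We define a norm, a dissipation and a rate by
\begin{gather*}
\|\sigma\|_R^2\coloneqq\|S\sigma\|_\HH^2+\kappa^2\,\W(\sigma)^2,\qquad
D(\sigma)\coloneqq\int(\St S\sigma)^2\,\d\pi,\\
\lambda(\mu)\coloneqq R\,\|S\mu\|_\Wi+R^{d+2}\big(\|S\mu\|_\HH^2+\kappa^2\big).
\end{gather*}
The first lemma says that $\lambda$ controls the separation of two trajectories.

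\begin{lemma}\label{lem:stab}
If $\eta_0$ is small enough, independently of $R$, then for all probability measures $\mu,\nu$ and all $\eta\le\eta_0$,
\[
\|\mu^+-\nu^+\|_R^2+\eta D(\mu-\nu)\le e^{C\eta(\lambda(\mu)+\lambda(\nu))}\,\|\mu-\nu\|_R^2 .
\]
\end{lemma}

The second says that $\lambda$ accumulates to only about $R^{d+2}$ by time $T_R$, however large $T_R$ is.

\begin{lemma}\label{lem:length}
Let $\mu_0$ be a probability measure and $\mu_{j+1}=\mu_j^+$, with $\eta\le\eta_0$. If $n\eta\le2T_R$, then
\[
\eta\sum_{j<n}\lambda(\mu_j)\le CR^{d+2}\Big(1+\eta\sum_{j<n}\KSD^2(\mu_j\|\pi)\Big).
\]
\end{lemma}

The third concerns the dynamics with prescribed low modes. Let $P$ be the Fourier projection onto $\{|\xi|_\infty\le R\}$ and $P^\perp=\Id-P$. Fix $\delta\in(0,1)$ and a real trigonometric polynomial $\theta=P\theta$ of mean one. For a configuration $\uy$, put
\begin{equation}\label{eq:ghost}
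\nu_0^{\theta,\uy}\coloneqq(1-\delta)\mu(\uy)+g^{\theta,\uy},\qquad g^{\theta,\uy}\coloneqq\theta-(1-\delta)P\mu(\uy).
\end{equation}
Then $P\nu_0^{\theta,\uy}=\theta$ for every $\uy$, and the smooth function $g^{\theta,\uy}$ has integral $\delta$. If $g^{\theta,\uy}>0$, then $\nu_0^{\theta,\uy}$ is a probability measure, and we define
\[
\nu_{j+1}^{\theta,\uy}=(\nu_j^{\theta,\uy})^+,\qquad
\Phi^{\theta,\uy}_\ell=(\Id+\eta S\nu^{\theta,\uy}_{\ell-1})\circ\dots\circ(\Id+\eta S\nu^{\theta,\uy}_0).
\]
For $A>0$ and an integer $\ell\ge1$, consider the open set
\[
U_{\theta,\ell}\coloneqq\Big\{\uy:\ g^{\theta,\uy}>0,\ \ \eta\sum_{j<\ell-1}\lambda(\nu_j^{\theta,\uy})<A\Big\}.
\]
On this set, with $\Phi=\Phi_\ell^{\theta,\uy}$, let
\[
G_{\theta,\ell}(\uy)\coloneqq\big(\Phi(y_1),\dots,\Phi(y_N)\big),\qquad
J_{\theta,\ell}(\uy)\coloneqq\prod_{i=1}^N\frac{\pi(\Phi(y_i))}{\pi(y_i)}\det\nabla\Phi(y_i).
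\]
If $\Phi$ did not depend on $\uy$, then $J_{\theta,\ell}$ would be the Jacobian of $G_{\theta,\ell}$ relative to $\pi^{\otimes N}$. The dependence costs only a constant factor.

\begin{lemma}\label{lem:volume}
For each $A>0$ there is $R_A$, depending only on $A,d,\ker,V$, such that for all $R\ge R_A$, $\eta\le\eta_0$, $N$, $\delta$, $\theta$, $\ell$ and all Borel functions $f\ge0$,
\[
\int_{U_{\theta,\ell}}(f\circ G_{\theta,\ell})\,J_{\theta,\ell}\,\d\pi^{\otimes N}\le e\int f\,\d\pi^{\otimes N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\ux(0)$ in the exceptional set. Write $\mu_j=\mu_j^N$, $\varepsilon_j=\|S\mu_j\|_\HH$ and $\lambda_j=\lambda(\mu_j)$.

\emph{Step 1: blocks.} Choose $\bar\lambda=CR^{d+2}\ge1$ with $\lambda(\mu)\le\bar\lambda$ for all $\mu$, and let $p=\max\{1,\lfloor1/(\eta\bar\lambda)\rfloor\}$. Then $1/(2\bar\lambda)\le p\eta\le1$. Block lengths will be multiples of $p$, which makes the count in Step 4 uniform in $\eta$.

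Let $n_*$ be the least multiple of $p$ with $\eta\sum_{j<n_*}\varepsilon_j^2\ge K$. This sum is at most $K+C$, and $n_*\eta\le T_R+1\le2T_R$. By Lemma~\ref{lem:length}, for a constant $C_1\ge1$,
\[
\eta\sum_{j<n_*}\lambda_j\le\Lambda\coloneqq C_1KR^{d+2}.
\]
Define $0=n_0<\dots<n_m=n_*$ as follows. Let $n_{b+1}$ be the least multiple of $p$ in $(n_b,n_*]$ with $\eta\sum_{n_b\le j<n_{b+1}}\lambda_j\ge1$, or $n_*$ if there is none. Then $m\le\Lambda+1\le2\Lambda$. Moreover,
\begin{equation}\label{eq:block}
\eta\sum_{n_b\le j<n_{b+1}-1}\lambda_j\le2 .
\end{equation}
Indeed, the terms before the last $p$ steps of a block sum to less than $1$, and if $p>1$ the last $p$ steps contribute at most $p\eta\bar\lambda\le1$. Each length $\ell_b=n_{b+1}-n_b$ belongs to a fixed set of at most $4T_R\bar\lambda$ integers.

\emph{Step 2: a rounded trajectory.} Let $\delta=e^{-C_3\Lambda}$, with $C_3$ chosen below, and let $r=(2R+1)^d$. Let $\Theta$ be the set of real $\theta=P\theta$ of mean one whose other Fourier coefficients have real and imaginary parts in $\frac{\delta}{2r}\mathbb Z\cap[-1,1]$. Then $|\Theta|\le(5r/\delta)^r$. Given $\uy$, round the coefficients of $(1-\delta)P\mu(\uy)$ at nonzero frequencies toward zero. This gives $\theta\in\Theta$ with $g^{\theta,\uy}\ge\delta-r\sqrt2\,\delta/(2r)>0$.

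Start from $\uy^0=\ux(0)$. Given $\uy^b$, let $\theta_b\in\Theta$ be its rounding, and set
\[
\nu_{n_b+j}=\nu_j^{\theta_b,\uy^b}\quad(0\le j<\ell_b),\qquad y_i^{b+1}=\Phi_{\ell_b}^{\theta_b,\uy^b}(y_i^b).
\]
We show that $z_j\coloneqq\|\mu_j-\nu_j\|_R$ stays small. Clearly $z_0\le C\delta$. Inside a block, $\nu_{j+1}=\nu_j^+$. If $j+1=n_b$ with $b<m$, then $\nu_{j+1}$ and $\nu_j^+$ both equal $(1-\delta)\mu(\uy^b)$ plus a positive measure of mass $\delta$. In that case $\|\nu_{j+1}-\nu_j^+\|_R\le C\delta$.

If $z_j\le\kappa^2$, the definition of $\lambda$ gives $\lambda(\nu_j)\le C_2\lambda_j$, where $C_2$ does not depend on $C_3$. Lemma~\ref{lem:stab} then yields
\[
z_{j+1}\le e^{C\eta\lambda_j}z_j+C\delta\,\mathbf 1\{j+1\in\{n_1,\dots,n_{m-1}\}\}.
\]
Thus $z_j\le Cm\,e^{C\Lambda}\delta$ as long as all earlier values are at most $\kappa^2$. Since $m\le2\Lambda$ and $\log(1/\kappa)\lesssim\Lambda$, we can fix $C_3$ so that, by induction,
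\begin{equation}\label{eq:shadow}
\delta+z_j\le\kappa^2e^{-\Lambda}\qquad\text{for all }j<n_* .
\end{equation}
Take $A=2C_2+1$ and $R_0\ge R_A$. By \eqref{eq:block}, for every $b<m$,
\begin{equation}\label{eq:itin}
\uy^b\in U_{\theta_b,\ell_b},\qquad\uy^{b+1}=G_{\theta_b,\ell_b}(\uy^b).
\end{equation}

\emph{Step 3: the product of the $J$'s is large.} Let $\phi_j=S\nu_j$. Since $\eta\|\phi_j\|_\Wi\le1/2$, Taylor's formula gives, for all $z\in\TT$,
\[
\log\Big[\frac{\pi(z+\eta\phi_j(z))}{\pi(z)}\det\big(I+\eta\nabla\phi_j(z)\big)\Big]\ge\eta\,\St\phi_j(z)-C\eta^2\|\phi_j\|_\HH^2 .
\]
Average this over the positions at step $j$ of the $N$ points of the rounded trajectory. Their empirical measure differs from $\nu_j$ by at most $2\delta$ in total variation norm, and $\int\St\phi_j\,\d\nu_j=\|\phi_j\|_\HH^2$ by \eqref{eq:repr}. Also $\|\phi_j\|_\HH^2\ge\varepsilon_j^2-Cz_j$. Decrease $\eta_0$ so that $C\eta_0\le1/2$. The chain rule, \eqref{eq:shadow} and $n_*\eta\kappa^2\le2$ then give
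\begin{equation}\label{eq:work}
\frac1N\sum_{b<m}\log J_{\theta_b,\ell_b}(\uy^b)\ge\eta\sum_{j<n_*}\Big(\frac{\varepsilon_j^2}{2}-C(\delta+z_j)\Big)\ge\frac K2-Ce^{-\Lambda}\ge\frac{3K}8,
\end{equation}
provided $R_0$ is large enough.

\emph{Step 4: counting.} Now fix $m\le2\Lambda$ and a sequence $(\theta_b,\ell_b)_{b<m}$. Let $U$ be the set of all $\uy^0$ for which the recursion \eqref{eq:itin} is defined for every $b<m$. Applying Lemma~\ref{lem:volume} $m$ times, we get
\[
\int_U\prod_{b<m}J_{\theta_b,\ell_b}(\uy^b)\,\pi^{\otimes N}(\d\uy^0)\le e^m .
\]
By Markov's inequality, the subset of $U$ on which the product is at least $e^{3KN/8}$ has measure at most $e^{m-3KN/8}$. By \eqref{eq:itin} and \eqref{eq:work}, these subsets cover the exceptional set. Since $\log|\Theta|\lesssim R^d\Lambda$ and $\log(4T_R\bar\lambda)\lesssim R$, its measure is at most
\[
\sum_{m\le2\Lambda}\big(4eT_R\bar\lambda|\Theta|\big)^me^{-3KN/8}\le\exp\Big(CR^d\Lambda^2-\frac{3KN}8\Big)\le\exp\Big(C_4K^2R^{3d+4}-\frac{3KN}8\Big).
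\]
The theorem follows with $C_0=8C_4$.
\end{proof}

\section{Continuous-time Finite-Particle Rates in KSD Metric}

The constants in Theorem~\ref{thm:main} do not depend on $\eta$, so the result passes to the flow \eqref{eq:CT}.

\begin{theorem}\label{thm:CT}
Let Assumption~\ref{ass} hold, and let $K\ge1$, $R\ge R_0$ and $N\ge C_0KR^{3d+4}$. Then
\[
\pi^{\otimes N}\Big\{\ux(0):\ \int_0^{T_R}\KSD^2(\mu^N(t)\|\pi)\,\d t>K\Big\}\le e^{-KN/4}.
\]
Consequently, Theorem~\ref{thm:rates} holds for \eqref{eq:CT}, with the average over iterations replaced by the average over $[0,T_R]$.
\end{theorem}

The proof is in Appendix~\ref{app:rates}.

\section{Finite-Particle Rates in \texorpdfstring{$W_2$}{W2} Metric and for Smooth Integrands}

A smoother kernel defines a weaker $\KSD$. It is therefore important that the gain is also visible in metrics that do not involve the kernel. Let $\W_2$ be the quadratic Wasserstein distance on $\TT$, and recall that $\mu_*^N$ is the iterate of smallest $\KSD$.

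\begin{theorem}\label{thm:W2}
In the setting of Theorem~\ref{thm:rates}, the following bounds hold on the event \eqref{eq:rate}, with constants that may also depend on $K$.
\begin{itemize}
\item[(a)] If $\beta=0$ and $\gamma=\frac{s-d/2-2}{3d+4}$, then for all $g\in H^{s-1}(\TT)$,
\[
\Big|\int g\,\d(\mu^N_*-\pi)\Big|\le C\|g\|_{H^{s-1}}N^{-\gamma},\qquad\W_2(\mu^N_*,\pi)\le CN^{-\gamma/(s-1)}.
\]
\item[(b)] If $\beta>0$, then for every integer $\alpha\ge1$ and all $g\in\mathcal C^\alpha(\TT)$,
\[
\Big|\int g\,\d(\mu^N_*-\pi)\Big|\le C_\alpha\|g\|_{\mathcal C^\alpha}N^{-\frac{\alpha}{3d+4}},\qquad\W_2(\mu^N_*,\pi)\le CN^{-\frac1{3d+4}}.
\]
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm:W2} in Appendix~\ref{app:W2}.

\begin{remark}
The Wasserstein exponent in (a) tends to $1/(3d+4)$ as $s\to\infty$. A $\KSD$ bound of order $N^{-1/2}$ would give the exponent $1/(2s-2)$, which tends to zero. The exponent obtained on $\mathbb R^d$ by \citet{banerjee2025} also tends to zero with growing smoothness. In (b), the algorithm does not need to know $\alpha$.
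\end{remark}

\section{A Lower Bound}

To assess these rates, we record how well any $N$ points can do. For Sobolev kernels such bounds are classical \citep{brandolini2014}. The proof, in Appendix~\ref{app:lower}, is the Fej\'er kernel argument found in \citet{montgomery1994}.

\begin{proposition}\label{prop:lower}
Under Assumption~\ref{ass}, every $\uy\in(\TT)^N$ satisfies
\[
\KSD(\mu(\uy)\|\pi)\ge\frac{cN^{1/d}}{w(CN^{1/d})}.
\]
\end{proposition}

\begin{remark}[Optimality]
For $\beta=0$ the lower bound has order $N^{-(s-1)/d}$. The ratio of this exponent to that of Theorem~\ref{thm:rates} tends to $3+4/d$ as $s\to\infty$. For $\beta>0$, the two results give $\KSD(\mu_*^N\|\pi)=\exp(-\Theta(\log^2N))$ with high probability. In both cases, $N$ points can resolve frequencies up to order $N^{1/d}$, and we prove that SVGD reaches order $N^{1/(3d+4)}$. We do not know whether it reaches $N^{1/d}$ from a general start.
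\end{remark}

\appendix

\section{Proofs}\label{app}

Assumption~\ref{ass} is in force throughout.

\subsection{Fourier estimates}

Put $v(r)=w(r)/r$, and abbreviate $w_\xi=w(\jb\xi)$ and $v_\xi=v(\jb\xi)$. Let $\GG$ be the space of functions with finite norm $\|g\|_\GG^2=\sum_\xi v_\xi^2|\hat g(\xi)|^2$. Then $\|g\|_\Wi\lesssim\|g\|_\GG\le\|g\|_\HH$.

Suppose $|\zeta|\le|\xi|$ and let $t=\jb\zeta/\jb\xi\le1$. Then $\jb{\xi+\zeta}\le(1+t)\jb\xi$, so
\[
\log^2\jb{\xi+\zeta}-\log^2\jb\xi\le2t\log\jb\xi+t^2=2t\log\jb\zeta+2t\log(1/t)+t^2\le2\log\jb\zeta+2 .
\]
Since $\beta\le1/2$, it follows that
\begin{equation}\label{eq:weight}
w_{\xi+\zeta}\lesssim\jb\zeta\,w_\xi,\qquad v_{\xi+\zeta}\lesssim\jb\zeta\,v_\xi\qquad\text{whenever }|\zeta|\le|\xi| .
\end{equation}
In particular, $w_{\xi+\zeta}\lesssim w_\xi w_\zeta$ and $v_{\xi+\zeta}\lesssim v_\xi v_\zeta$ for all $\xi,\zeta$. Young's convolution inequality and \eqref{eq:weight} show that $\GG$ is an algebra:
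\begin{equation}\label{eq:algebra}
\|fg\|_\GG\lesssim\|f\|_\Wi\|g\|_\GG+\|g\|_\Wi\|f\|_\GG\lesssim\|f\|_\GG\|g\|_\GG .
\end{equation}
Similarly, the functions with $\sum_\xi w_\xi|\hat g(\xi)|<\infty$ form a Banach algebra whose elements are bounded multipliers of $\HH$ and $\GG$. It contains $V$ and $\nabla V$, and hence also $\pi$ and $1/\pi$. Thus, for $\psi\in\HH$ and $h=\St\psi$,
\begin{equation}\label{eq:h}
\|h\|_{\mathcal C^2}\lesssim\|h\|_\GG\lesssim\|\psi\|_\HH,\qquad\sum_\xi|\hat h(\xi)|\lesssim\|\psi\|_\Wi .
\end{equation}
For $\jb\xi\ge R$ we have $w_\xi\ge w(R)(\jb\xi/R)^s$. Since $s>d/2+3$, this gives
\[
\sum_{|\xi|_\infty>R}\jb\xi^{2k}w_\xi^{-2}\lesssim\frac{R^{2k+d}}{w(R)^2}\qquad(k=1,2,3).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:high}
\|P^\perp\psi\|_\Wi\lesssim\kappa\|\psi\|_\HH,\qquad\|P^\perp h\|_{\mathcal C^1}\lesssim\kappa\|\psi\|_\HH,\qquad\|P^\perp h\|_{\mathcal C^2}\lesssim R\kappa\|\psi\|_\HH .
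\end{equation}

\begin{lemma}\label{lem:fourier}
Let $\sigma$ be a finite signed measure of total mass zero.
\begin{itemize}
\item[(a)] $|\int g\,\d\sigma|\lesssim\|g\|_\GG\|S\sigma\|_\HH$ for all $g\in\GG$.
\item[(b)] $\|S\sigma\|_\Wi\lesssim R^{d/2}D(\sigma)^{1/2}+\kappa\|S\sigma\|_\HH$.
\item[(c)] For $\chi,\psi\in\HH$ and $h=\St\psi$,
\[
\Big|\int\chi\cdot\nabla Ph\,\d\sigma\Big|+\Big|\int\chi\cdot\nabla h\,\d\sigma\Big|\lesssim R\,\|\sigma\|_R\big(\|\chi\|_\Wi\|\psi\|_\HH+\|\chi\|_\HH\|\psi\|_\Wi\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bar g=\int g\,\d\pi$ and $\psi=\pi^{-1}\nabla\Delta^{-1}\big(\pi\,(g-\bar g)\big)$. Then $\St\psi=\pi^{-1}\nabla\cdot(\pi\psi)=g-\bar g$ and $\|\psi\|_\HH\lesssim\|g\|_\GG$. Now apply \eqref{eq:repr}.

(b) Let $\mathcal K$ be the Fourier multiplier $w_\xi^{-2}$, and define $\mathcal B$ by
\[
\widehat{\mathcal Bf}(\xi)=\sum_\zeta\mathrm i\zeta\,\hat V(\zeta)\,\frac{w_{\xi-\zeta}^2}{w_\xi^2}\,\hat f(\xi-\zeta).
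\]
Since $w_{\xi-\zeta}/w_\xi\lesssim w_\zeta$, Assumption~\ref{ass}(b) shows that $\mathcal B$ is bounded on $H^1$. For any finite signed measure $\tau$ we have $\mathcal K\tau\in H^2$ and
\[
S\tau=-\nabla\mathcal K\tau-\mathcal K(\tau\nabla V)=-(\nabla+\mathcal B)\mathcal K\tau .
\]
The operator $\mathcal L=-\St(\nabla+\mathcal B)$ is the sum of $-\Delta$ and a bounded operator from $H^1$ to $L^2$. Hence $\mathcal L:H^2\to L^2$ is Fredholm of index zero. It satisfies $\mathcal L\mathcal K\tau=\St S\tau$.

Suppose that $g\in L^2$ is orthogonal to the range of $\mathcal L$. Then $0=\int g\,\mathcal L\mathcal Kg\,\d x=\|Sg\|_\HH^2$ by \eqref{eq:repr}. So $\nabla g+g\nabla V=0$, and $g$ is a multiple of $\pi$. The cokernel, and therefore the kernel, has dimension at most one. The kernel contains $\mathcal K\pi$, which has mean one. Thus $\mathcal L$ is injective with closed range on the mean-zero functions, and $\|f\|_{H^2}\lesssim\|\mathcal Lf\|_{L^2}$ for such $f$.

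Take $f=\mathcal K\sigma$. Since $\pi$ is bounded below, we obtain $\|S\sigma\|_{H^1}\lesssim\|f\|_{H^2}\lesssim D(\sigma)^{1/2}$. Finally, $\|PS\sigma\|_\Wi\lesssim R^{d/2}\|S\sigma\|_{H^1}$, and \eqref{eq:high} bounds $P^\perp S\sigma$.

(c) Let $\xi$ be a frequency of $\chi$ and $\zeta$ a frequency of $Ph$, so that $|\zeta|\lesssim R$. By \eqref{eq:weight},
\[
v_{\xi+\zeta}|\zeta|\lesssim R\jb\xi v_\zeta\quad\text{if }|\xi|\le|\zeta|,\qquad
v_{\xi+\zeta}|\zeta|\lesssim R\jb\zeta v_\xi\le Rw_\xi\quad\text{if }|\zeta|\le|\xi| .
\]
Young's inequality and \eqref{eq:h} give
\[
\|\chi\cdot\nabla Ph\|_\GG\lesssim R\big(\|\chi\|_\Wi\|\psi\|_\HH+\|\chi\|_\HH\|\psi\|_\Wi\big).
\]
Together with (a), this bounds the first integral. By \eqref{eq:high}, the function $\chi\cdot\nabla P^\perp h$ has Lipschitz constant at most $CR\kappa\|\chi\|_\Wi\|\psi\|_\HH$. Since $\kappa\W(\sigma)\le\|\sigma\|_R$, the bound on the second integral follows.
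\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}

Write $\sigma=\mu-\nu$, $\phi=S\mu$, $\phi'=S\nu$, $u=\phi-\phi'$ and $u^+=S(\mu^+-\nu^+)$. Put
\[
z=\|\sigma\|_R,\qquad D=D(\sigma),\qquad\Omega=\|\phi\|_\Wi+\|\phi'\|_\Wi,\qquad E=\|\phi\|_\HH+\|\phi'\|_\HH+\kappa,
\]
and $L=\lambda(\mu)+\lambda(\nu)$. Then $\Omega\lesssim E$ and $R\Omega+R^{d+2}E^2\le3L$.

Let $\psi\in\HH$ and $h=\St\psi$. By \eqref{eq:repr}, $\langle u^+-u,\psi\rangle_\HH=I_1+I_2$, where
\[
I_1=\int\big[h(x+\eta\phi(x))-h(x)\big]\sigma(\d x),\qquad
I_2=\int\big[h(x+\eta\phi(x))-h(x+\eta\phi'(x))\big]\nu(\d x).
\]

In $I_1$ we split $h=Ph+P^\perp h$. The function $P^\perp h\circ(\Id+\eta\phi)-P^\perp h$ has Lipschitz constant at most $C\eta\|\phi\|_\Wi\|P^\perp h\|_{\mathcal C^2}$. By \eqref{eq:high}, it contributes at most $C\eta R\,\Omega z\|\psi\|_\HH$. Since $Ph$ is a trigonometric polynomial,
\[
Ph(x+\eta\phi(x))-Ph(x)=\sum_{k\ge1}\frac{\eta^k}{k!}\nabla^kPh(x)[\phi(x),\dots,\phi(x)].
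\]
We bound the term $k=1$ by Lemma~\ref{lem:fourier}(c). By \eqref{eq:algebra}, the $k$th term has $\GG$-norm at most $(C\eta R\|\phi\|_\HH)^k\|h\|_\GG/k!$, so Lemma~\ref{lem:fourier}(a) bounds the terms $k\ge2$. Altogether,
\[
|I_1|\le C\eta Rz\big(\Omega\|\psi\|_\HH+E\|\psi\|_\Wi\big)+qz\|\psi\|_\HH,\qquad
q\coloneqq C(\eta R\|\phi\|_\HH)^2e^{C\eta R\|\phi\|_\HH}.
\]

For $I_2$, Taylor's formula and \eqref{eq:h} give
\[
\Big|I_2-\eta\int u\cdot\nabla h\,\d\nu\Big|\lesssim\eta^2\|h\|_{\mathcal C^2}\,\Omega\|u\|_\infty\lesssim\eta\,\Omega z\|\psi\|_\HH .
\]
Write $\nu=\pi+(\nu-\pi)$. Integration by parts gives $\int u\cdot\nabla h\,\d\pi=-\int\St u\,\St\psi\,\d\pi$. To the other part we apply Lemma~\ref{lem:fourier}(c), noting that $\|\nu-\pi\|_R\lesssim E$. Combining the estimates for $I_1$ and $I_2$, we obtain
\begin{multline}\label{eq:weak}
\Big|\langle u^+-u,\psi\rangle_\HH+\eta\int\St u\,\St\psi\,\d\pi\Big|\\
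\le C\eta R\big(\Omega z\|\psi\|_\HH+Ez\|\psi\|_\Wi+E\|u\|_\Wi\|\psi\|_\HH\big)+qz\|\psi\|_\HH .
\end{multline}

We use \eqref{eq:weak} twice. The supremum over $\|\psi\|_\HH\le1$ gives
\[
\|u^+-u\|_\HH^2\le C\eta^2D+C\eta^2R^2E^2z^2+3q^2z^2 .
\]
The choice $\psi=u$ gives
\[
2\langle u^+-u,u\rangle_\HH\le-2\eta D+C\eta R\,\Omega z^2+C\eta REz\|u\|_\Wi+2qz^2 .
\]
By Lemma~\ref{lem:fourier}(b) and $\kappa\le E$, for any fixed constant $C'$,
\begin{equation}\label{eq:absorb}
C'REz\|u\|_\Wi\le\tfrac14D+CR^{d+2}E^2z^2 .
\end{equation}
Choose $\eta_0$ so that the term $C\eta^2D$ above is at most $\eta D/4$. Adding the two bounds yields
\begin{equation}\label{eq:energy}
\|u^+\|_\HH^2+\tfrac32\eta D\le\|u\|_\HH^2+\big(C\eta L+2q+3q^2\big)z^2 .
\end{equation}

The decomposition $I_1+I_2$, applied to a $1$-Lipschitz function in place of $h$, gives
\[
\W(\mu^+-\nu^+)\le(1+\eta\Omega)\W(\sigma)+\eta\|u\|_\Wi .
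\]
Multiply by $\kappa$ and square. Using $\kappa\le RE$ and \eqref{eq:absorb}, we find
\[
\kappa^2\W(\mu^+-\nu^+)^2\le\kappa^2\W(\sigma)^2+C\eta z\big(\Omega z+\kappa\|u\|_\Wi\big)\le\kappa^2\W(\sigma)^2+\tfrac14\eta D+C\eta Lz^2 .
\]
Adding this to \eqref{eq:energy} gives
\[
\|\mu^+-\nu^+\|_R^2+\eta D\le(1+C\eta L)(1+2q)^2z^2 .
\]
For all $t\ge0$ we have $1+2Ct^2e^{Ct}\le e^{C''t^2}$ with a suitable constant $C''$, as one sees by treating $t\le1$ and $t\ge1$ separately. We apply this with $t=\eta R\|\phi\|_\HH$, for which $t^2\le\eta L$. The lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:length}}

Let $\phi_j=S\mu_j$, $e_j^2=\|\phi_j\|_\HH^2+\kappa^2$ and $D_j=D(\mu_j-\pi)$. Apply \eqref{eq:energy} to the pair $(\mu,\nu)=(\pi,\mu_j)$. For this pair $\pi^+=\pi$, $q=0$, $z\lesssim e_j$ and $L\le2\lambda(\mu_j)$. Hence
\[
e_{j+1}^2+\tfrac32\eta D_j\le e_j^2+C\eta\big(R\|\phi_j\|_\Wi+R^{d+2}e_j^2\big)e_j^2 .
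\]
Lemma~\ref{lem:fourier}(b) gives
\begin{equation}\label{eq:omega}
\|\phi_j\|_\Wi\lesssim R^{d/2}D_j^{1/2}+e_j^2 .
\end{equation}
By Young's inequality, $e_{j+1}^2\le e_j^2-\eta D_j+C\eta R^{d+2}e_j^4$. Dividing by $e_j^2$ and using $\log t\le t-1$, we get
\[
\log\frac{e_{j+1}^2}{e_j^2}\le-\eta\frac{D_j}{e_j^2}+C\eta R^{d+2}e_j^2 .
\]
Let $Q=1+\eta\sum_{j<n}e_j^2$. Since $e_0\le C$, $e_n\ge\kappa$ and $\log(1/\kappa)\lesssim R$, summation gives $\eta\sum_{j<n}D_j/e_j^2\lesssim R^{d+2}Q$. By the Cauchy--Schwarz inequality,
\[
\eta\sum_{j<n}D_j^{1/2}\le\Big(\eta\sum_{j<n}\frac{D_j}{e_j^2}\Big)^{1/2}Q^{1/2}\lesssim R^{d/2+1}Q .
\]
Now \eqref{eq:omega} gives $\eta\sum_{j<n}\|\phi_j\|_\Wi\lesssim R^{d+1}Q$, and therefore $\eta\sum_{j<n}\lambda(\mu_j)\lesssim R^{d+2}Q$. Finally, $n\eta\kappa^2\le2$ implies $Q\le3+\eta\sum_{j<n}\|\phi_j\|_\HH^2$.\qed

\subsection{Proof of Lemma~\ref{lem:volume}}

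In this proof constants may depend on $A$. We drop $\theta$ and $\ell$ from the notation, and write $\Phi^{\uy}=\Phi_\ell^{\theta,\uy}$. For $\uy,\uy'\in U$, let $\rho=N^{-1}\sum_i\dist(y_i,y_i')$.

\emph{The map $\Phi^{\uy}$ depends weakly on $\uy$.} Let $\sigma_j=\nu_j^{\uy}-\nu_j^{\uy'}$ and $u_j=S\sigma_j$. By \eqref{eq:ghost}, $\sigma_0=(1-\delta)P^\perp(\mu(\uy)-\mu(\uy'))$. Hence, for Lipschitz $g$,
\[
\Big|\int g\,\d\sigma_0\Big|\le\operatorname{Lip}(P^\perp g)\,\rho .
\]
Taking $g=\St\psi$ and using \eqref{eq:high}, we get $\|u_0\|_\HH\lesssim\kappa\rho$. The operator $P$ is convolution with a product of Dirichlet kernels, whose $L^1$ norm is $O(\log^dR)$. So $\W(\sigma_0)\lesssim\rho\log^dR$, and
\[
z_0\coloneqq\|\sigma_0\|_R\lesssim\kappa\rho\log^dR .
\]
Iterating Lemma~\ref{lem:stab} and using the definition of $U$, we obtain
\[
\max_{j\le\ell-1}\|\sigma_j\|_R^2+\eta\sum_{j<\ell-1}D(\sigma_j)\lesssim z_0^2 .
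\]
Since $\lambda\ge R^{d+2}\kappa^2$, the time $\tau=(\ell-1)\eta$ is at most $A/(R^{d+2}\kappa^2)$. We use Lemma~\ref{lem:fourier}(b) and the Cauchy--Schwarz inequality for $j<\ell-1$, and the bound $\|u_j\|_\Wi\lesssim z_0$ for $j=\ell-1$. Recalling that $R\kappa\le1$, we find
\[
\eta\sum_{j<\ell}\|u_j\|_\Wi\lesssim\big(R^{d/2}\tau^{1/2}+\kappa\tau+1\big)z_0\lesssim\frac{z_0}{R\kappa}\lesssim\frac{\log^dR}{R}\,\rho .
\]
Moreover, $\eta\sum_{j<\ell}\|S\nu_j^{\uy}\|_\Wi\le A+1/2$, and each term of this sum is at most $1/2$. So $\Phi^{\uy}$, its partial compositions and their inverses have Lipschitz constants at most $M=e^{2A+1}$. Replacing the factors of $\Phi^{\uy}$ by those of $\Phi^{\uy'}$ one at a time gives
\begin{equation}\label{eq:weakdep}
\sup_{z\in\TT}\dist\big(\Phi^{\uy}(z),\Phi^{\uy'}(z)\big)\le\gamma_R\,\rho,\qquad\gamma_R=\frac{C\log^dR}{R}.
\end{equation}
Choose $R_A$ so that $M\gamma_R\le1/(2d)$ for all $R\ge R_A$.

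\emph{Injectivity.} Suppose $G(\uy)=G(\uy')$. Then for each $i$,
\[
\dist(y_i,y_i')\le M\dist\big(\Phi^{\uy}(y_i),\Phi^{\uy}(y_i')\big)=M\dist\big(\Phi^{\uy'}(y_i'),\Phi^{\uy}(y_i')\big)\le\rho/2 .
\]
Averaging over $i$ gives $\rho=0$.

\emph{The Jacobian.} The integrand defining $S$ is $\mathcal C^1$ in both variables, and $g^{\theta,\uy}$ is smooth in $\uy$. By induction on the number of steps, $(\uy,z)\mapsto\Phi^{\uy}(z)$ is $\mathcal C^1$ on $U\times\TT$. The derivative of $G$ is $X+Y$, where $X$ is block diagonal with blocks $\nabla\Phi^{\uy}(y_i)$, and $Y$ has $d\times d$ blocks
\[
Y_{il}=\partial_{y_l}\Phi^{\uy}(z)\big|_{z=y_i}.
\]
Since $U$ is open, \eqref{eq:weakdep} gives $\|Y_{il}\|_{op}\le\gamma_R/N$. Every block of $X^{-1}Y$ therefore has norm at most $1/(2dN)$. It follows that $\|X^{-1}Y\|_{op}\le1/(2d)$. Expanding the trace as a sum over $N^k$ cycles of block indices gives $|\operatorname{tr}[(X^{-1}Y)^k]|\le d(2d)^{-k}$. Hence
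\[
\big|\log\det(I+X^{-1}Y)\big|\le d\sum_{k\ge1}(2d)^{-k}\le1,\qquad\text{so}\qquad\det(X+Y)\ge e^{-1}\det X .
\]
Thus $J(\uy)\,\pi^{\otimes N}(\uy)\le e\,\pi^{\otimes N}(G(\uy))\det\nabla G(\uy)$ on $U$. The change of variables formula for the injective $\mathcal C^1$ map $G$ completes the proof.\qed

\subsection{Proofs of Theorems~\ref{thm:rates} and~\ref{thm:CT}}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Since $\eta\le1\le T_R$, we have $n\eta\ge T_R/2$. So \eqref{eq:rate} holds outside the exceptional set $\mathcal E$ of Theorem~\ref{thm:main}. The data processing inequality gives
\[
p_0^N(\mathcal E)\log\frac1{\pi^{\otimes N}(\mathcal E)}\le\KL(p_0^N\|\pi^{\otimes N})+\log2,
\]
which proves the first claim.

If $p_0^N\le e^{BN}\pi^{\otimes N}$ and $K=4B+4$, then $p_0^N(\mathcal E)\le e^{BN-KN/4}=e^{-N}$. As $\KSD$ is bounded, the expected average is at most $2K/T_R+Ce^{-N}$. It remains to insert
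\[
T_R^{-1/2}=R^{-(s-d/2-2)}e^{-\beta\log^2R},\qquad\log R=\frac{\log N-\log(C_0K)}{3d+4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CT}]
The vector field in \eqref{eq:CT} is Lipschitz, and \eqref{eq:DT} is its Euler scheme. Fix $N$ and $R$, and take $\eta=T_R/n$ with $n\to\infty$. For every $\ux(0)$, the sum in Theorem~\ref{thm:main} converges to the integral in Theorem~\ref{thm:CT}. If the integral exceeds $K$, then $\ux(0)$ lies in the exceptional set of Theorem~\ref{thm:main} for all large $n$. Fatou's lemma gives the bound. The rates follow as in the preceding proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:W2}}\label{app:W2}

Let $\sigma=\mu_*^N-\pi$ and $\varepsilon=(2K/T_R)^{1/2}$, so that $\|S\sigma\|_\HH\le\varepsilon$. We may assume that $N$ is large. Let $\rho\ge1$, and let $g$ be a trigonometric polynomial with frequencies in $\{\jb\xi\le\rho\}$. Since $w(r)/r^2$ is increasing, Lemma~\ref{lem:fourier}(a) gives
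\begin{equation}\label{eq:lowtest}
\Big|\int g\,\d\sigma\Big|\lesssim\varepsilon\,\frac{w(\rho)}{\rho^2}\,\|g\|_{H^1}.
\end{equation}

Let $F$ be a product of Jackson kernels with frequencies in $\{\jb\xi\le\rho\}$. It is a probability density with second moment $O(\rho^{-2})$. Convolution with $F$ therefore moves any probability measure by $O(1/\rho)$ in $\W_2$. \citet[Theorem 1]{peyre2018} shows that probability measures $\nu,\nu'$ on a connected Riemannian manifold satisfy
\[
\W_2(\nu,\nu')\le2\sup\Big\{\int g\,\d(\nu'-\nu):\ \int|\nabla g|^2\,\d\nu\le1\Big\}.
\]
We apply this with $\nu=F*\pi\ge\min\pi$ and $\nu'=F*\mu_*^N$. We may restrict the supremum to mean-zero $g$, so \eqref{eq:lowtest} yields
\begin{equation}\label{eq:W2}
\W_2(\mu_*^N,\pi)\lesssim\frac1\rho+\varepsilon\,\frac{w(\rho)}{\rho^2}.
\end{equation}

(a) Here $\GG=H^{s-1}$ and $\varepsilon\le CN^{-\gamma}$, so the first bound is Lemma~\ref{lem:fourier}(a). The second is \eqref{eq:W2} with $\rho=\varepsilon^{-1/(s-1)}$.

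(b) Take $\rho=R/L$ with a constant $L>1$. Then $w(\rho)/w(R)\le e^{\beta\log^2L}R^{-2\beta\log L}$. Choose $L$ so that $2\beta\log L\ge\alpha+d/2+2$. This gives $\varepsilon w(\rho)\le C_\alpha R^{-\alpha}$. For $\alpha=1$, \eqref{eq:W2} gives the Wasserstein bound.

For $g\in\mathcal C^\alpha$, a smooth Fourier cutoff gives $g_\rho$ with frequencies in $\{\jb\xi\le\rho\}$ such that
\[
\|g-g_\rho\|_\infty\le C_\alpha\rho^{-\alpha}\|g\|_{\mathcal C^\alpha},\qquad\|g_\rho\|_{H^1}\lesssim\|g\|_{\mathcal C^1}.
\]
Applying \eqref{eq:lowtest} to $g_\rho$, we conclude that $|\int g\,\d\sigma|\le C_\alpha R^{-\alpha}\|g\|_{\mathcal C^\alpha}$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\mu=\mu(\uy)$, and let $F$ be the product Fej\'er kernel of order $M$. It satisfies $F\ge0$, $F(0)=M^d$ and $0\le\hat F\le\mathbf 1\{|\xi|_\infty<M\}$. Keeping only the diagonal terms in the double sum below, we get
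\[
\sum_{|\xi|_\infty<M}|\hat\mu(\xi)|^2\ge\frac1{N^2}\sum_{i,l}F(y_i-y_l)\ge\frac{M^d}N .
\]
Let $M$ be the least integer with $M^d\ge N(1+\|\pi\|_{L^2})^2$, and let $g$ be the Fourier projection of $\mu-\pi$ onto $\{|\xi|_\infty<M\}$. Then $\|g\|_{L^2}\ge1$. By Lemma~\ref{lem:fourier}(a),
\[
\|g\|_{L^2}^2=\int g\,\d(\mu-\pi)\lesssim v(\sqrt d\,M)\,\|g\|_{L^2}\,\KSD(\mu\|\pi).
\]
Since $v(r)=w(r)/r$ is increasing and $M\lesssim N^{1/d}$, the claim follows.\qed

\end{document}
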